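# Fixed-point sets of relatively nonexpansive mappings on V-uniformly prox-regular sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** A relatively nonexpansive self-mapping of a closed convex set has a convex fixed-point set. We ask what the fixed-point set inherits when the domain is only V-uniformly prox-regular and no transversality condition is imposed. Among uniformly convex and uniformly smooth Banach spaces of dimension at least three, the prox-regularity constant is always inherited if and only if the space is Hilbert. In an $L^p$ space of dimension at least four, the relatively nonexpansive retracts of bounded V-uniformly prox-regular sets are all tangentially regular if and only if $\sqrt2<p<4$ (retractions need not be continuous). In this range we find the sharp exponent of their deviation from convexity. For $1<p<\infty$, $p\ne2$, every nonempty closed bounded subset of $L^p(0,1)$ is isometric to the fixed-point set of a continuous relatively nonexpansive self-mapping of a V-uniformly prox-regular set in that space. The positive results apply to monotone nonconvex equilibrium problems.

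**Keywords:** V-uniformly prox-regular sets; relatively nonexpansive mappings; fixed-point set; tangential regularity; nonconvex equilibrium problems

**Mathematics Subject Classification:** 47H09, 49J52, 46C15

## 1. Introduction

Let $X$ be a real uniformly convex and uniformly smooth Banach space with duality mapping $J$, and put

$$\phi(a,x):=V(Jx;a)=\|a\|^2-2\langle Jx,a\rangle+\|x\|^2 .$$

A relatively nonexpansive mapping $S:K\to K$ satisfies

$$\phi(a,Sx)\le\phi(a,x)\quad\text{for all }x\in K,\ a\in F_K(S),\tag{1.1}$$

where $F_K(S)$ is its fixed-point set. If $K$ is closed and convex, then so is $F_K(S)$, as shown by Matsushita and Takahashi [8]. This is what allows iterative schemes, such as those of Takahashi and Zembayashi [13], to project onto the set of solutions.

For the *nonconvex case*, Bounkhel [4] works with V-uniformly prox-regular (V-u.p.r.) sets, a class studied in [5]. Theorem 2.14 of [4] treats a mapping $R$ defined on all of $X$. It writes $F_K(R)=K\cap F_X(R)$ and obtains V-uniform prox-regularity from an intersection rule, under the tangential condition

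$$\beta\mathbb B\subset T_K(u_1)\cap\mathbb B-T_{F_X(R)}(u_2)\cap\mathbb B\tag{1.2}$$

near the fixed points. The constant of $K$ is multiplied by $\beta/2$ in the process. Intersections of prox-regular sets do require some additional hypothesis, even in Hilbert spaces; see [1] and [10, Theorem 3.2].

The convergence theorems of [4], however, concern mappings of $K$ *into itself*, and this invariance plays no role in the argument just described. It is therefore natural to ask:

> *Can the invariance $S(K)\subset K$ replace (1.2)? What regularity does $F_K(S)$ inherit from $K$?*

We have not found this question in the literature. Our answers are as follows.

1. In a Hilbert space, the common fixed-point set of any family of such mappings, if nonempty, is V-u.p.r. with the same constant as $K$. In dimension at least three, this property characterizes Hilbert spaces (Theorems 3.1 and 3.2).

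2. Suppose that $X$ is $s$-uniformly smooth and $q$-uniformly convex with $s^2>q$, that $K$ is bounded, and that every orbit of $S$ has a weak cluster point in $F_K(S)$. Then $F_K(S)$ is convex up to an error of order $s^2/q$, and it is tangentially regular (Theorem 4.1). For $L^p$ the condition $s^2>q$ reads $\sqrt2<p<4$. Both the range and the exponent are sharp in dimension at least four (Theorem 4.2).

3. Without the condition on orbits, every nonempty closed bounded subset of $L^p(0,1)$, $p\neq2$, occurs up to isometry as the fixed-point set of a continuous $S$ (Theorem 5.1).

Several ideas come from earlier work. The barycentric identity (2.2) is the one used in [8]. Goebel and Schöneberg [6] used nearest points to produce fixed points on nonconvex domains in Hilbert space, and the description of prox-regularity by chords goes back to Vial [14]. Our examples in $L^p$ exploit the nonconvexity of $\phi$ in its second variable, which is familiar from right Bregman projections [3]. Theorem 5.1 may be compared with the observation of Robbins [11] that every nonempty closed subset of a Euclidean ball is the fixed-point set of a continuous self-mapping. On convex domains, (1.1) excludes such behavior.

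Section 2 collects definitions and tools. Sections 3, 4 and 5 prove the three answers, and Section 6 treats equilibrium problems.

## 2. Preliminaries

Throughout, $X$ is uniformly convex and uniformly smooth, and $1<p<\infty$. We write $\mathbb B$ for the closed unit ball, $d_A$ for the distance to $A$, and $\hat x=x/\|x\|$. The mapping $J:X\to X^*$ is a homeomorphism. The function $\phi\ge0$ vanishes only on the diagonal, is unchanged on passing to a subspace, and satisfies $\phi(x,u)=o(\|x-u\|)$ as $x\to u$.

**Definition 2.1.** *Let $K\subset X$ be nonempty and closed.*

- *The V-proximal normal cone $N^\pi(K;u)$ consists of the $u^*\in X^*$ such that, for some $\sigma>0$, $\langle u^*,x-u\rangle\le\sigma\phi(x,u)$ for all $x\in K$ near $u$.*
- *$K$ is V-u.p.r. with constant $r>0$ if*
$$\langle u^*,v-u\rangle\le\frac{\|u^*\|}{2r}\phi(v,u)\quad\text{for all }u,v\in K,\ u^*\in N^\pi(K;u).$$
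- *$K$ is tangentially regular if, at every $u\in K$, each contingent vector is a Clarke tangent. That is, $\liminf_{t\downarrow0}d_K(u+tv)/t=0$ implies $d_K(u_n+t_nv)/t_n\to0$ whenever $u_n\to u$ in $K$ and $t_n\downarrow0$.*
- *$S:K\to K$ is quasi-$\phi$-nonexpansive if $F_K(S)\neq\emptyset$ and (1.1) holds. It is relatively nonexpansive if, in addition, $x_n\rightharpoonup x$ with $x_n,x\in K$ and $\|x_n-Sx_n\|\to0$ imply $x\in F_K(S)$. It is a retraction if $S^2=S$, and $F_K(S)$ is then called a retract. Continuity is not part of these definitions.*

If $K$ has constant $r$, then $\lambda K$ has constant $\lambda r$, and rescaling preserves these classes of mappings. The set $F_K(S)$ is closed, since $a_n\to a$ with $a_n\in F_K(S)$ gives $\phi(a_n,Sa)\le\phi(a_n,a)\to0$.

We use two identities. For $u\ne0$,

$$\phi(v,u)=(\|v\|-\|u\|)^2+2\|u\|\big(\|v\|-\langle J\hat u,v\rangle\big).\tag{2.1}$$

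For $m=(1-t)a+tb$ with $t\in[0,1]$, and $\nu=(1-t)\phi(a,m)+t\phi(b,m)$,

$$(1-t)\phi(a,x)+t\phi(b,x)=\phi(m,x)+\nu .\tag{2.2}$$

In particular, a quasi-$\phi$-nonexpansive mapping satisfies

$$\phi(m,Sx)\le\phi(m,x)\quad\text{for }x\in K,\ m\in[a,b],\ a,b\in F_K(S).\tag{2.3}$$

Let $\pi_K(Jm)$ denote the set of minimizers of $\phi(\cdot,m)$ on $K$. If $w\in\pi_K(Jm)$, then $2\langle Jm-Jw,x-w\rangle\le\phi(x,w)$ for $x\in K$, so $Jm-Jw\in N^\pi(K;w)$.

The following results are known.

**Proposition 2.2.**

1. *([2, 15]) If $X$ is $s$-uniformly smooth and $q$-uniformly convex, then on each bounded set there is $c>0$ with*
$$\|x-y\|^q\le c\,\phi(x,y),\qquad \phi(x,y)\le c\|x-y\|^s,\qquad\|Jx-Jy\|^{s/(s-1)}\le c\,\phi(x,y).$$
*The third inequality is the first one applied in $X^*$. For $L^p$ one may take $s=\min(p,2)$ and $q=\max(p,2)$.*
2. *(Stegall's principle [12]) If $K$ is nonempty, closed and bounded, then $\pi_K(Jm)\ne\emptyset$ for a dense set of $m\in X$.*
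3. *([7]) If $\dim X\ge3$ and $\langle Jz,y\rangle=0$ always implies $\langle Jy,z\rangle=0$, then $X$ is a Hilbert space.*
4. *([9]) If $X$ is Hilbert and $K$ is V-u.p.r. with constant $r$, then each $m$ with $d_K(m)<r$ has exactly one nearest point in $K$.*

All our verifications of prox-regularity go through the next lemma.

**Lemma 2.3.** *Let $K$ be nonempty and closed. Suppose that for all $u,v\in K$,*
$$d_K(u+t(v-u))\le\frac{t}{2r}\phi(v,u)+o(t)\quad\text{as }t\downarrow0.$$
*Then $K$ is V-u.p.r. with constant $r$.*

*Proof.* Let $u^*\in N^\pi(K;u)$ and $u_t=u+t(v-u)$. Choose $x_t\in K$ with $\|x_t-u_t\|\le d_K(u_t)+t^2$. Since $\|x_t-u\|=O(t)$, we have $\langle u^*,x_t-u\rangle\le o(t)$. Hence $t\langle u^*,v-u\rangle\le\|u^*\|\,\|x_t-u_t\|+o(t)$. Divide by $t$ and let $t\downarrow0$. □

In $L^p$ we have $Jx=\|x\|^{2-p}j(x)$, where $j(\xi)=|\xi|^{p-1}\operatorname{sgn}\xi$. Put
$$D(v,u)=\|v\|^p-\|u\|^p-p\langle j(u),v-u\rangle .$$
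This quantity is additive over a partition of the measure space.

**Lemma 2.4.** *In $L^p$ the following hold.*

1. *$D(v,u)\le C_p\,\phi(v,u)$ whenever $1\le\|u\|,\|v\|\le3$.*
2. *$\|(1-t)u+tv\|^p\ge(1-t)\|u\|^p+t\|v\|^p-tD(v,u)$.*
3. *For each $\varepsilon>0$, $D$ is bounded away from zero on $\{(v,u)\in\mathbb B^2:\|v-u\|\ge\varepsilon\}$.*

*Proof.* For (1), compare (2.1) term by term with
$$D(v,u)=\big[\|v\|^p-\|u\|^p-p\|u\|^{p-1}(\|v\|-\|u\|)\big]+p\|u\|^{p-1}\big(\|v\|-\langle J\hat u,v\rangle\big).$$
Part (2) is the gradient inequality for $\|\cdot\|^p$ at $u$. Part (3) follows from the uniform convexity of $\|\cdot\|^p$ on bounded sets [15]. □

## 3. Inheritance of the prox-regularity constant

In Hilbert spaces, invariance replaces (1.2) with no loss in the constant.

**Theorem 3.1.** *Let $X$ be a Hilbert space and let $K$ be V-u.p.r. with constant $r$. Let $(S_i)_{i\in I}$ be quasi-$\phi$-nonexpansive self-mappings of $K$ with $F=\bigcap_iF_K(S_i)\neq\emptyset$. Then $F$ is V-u.p.r. with constant $r$.*

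*Proof.* Let $a,b\in F$ and $m=a+t(b-a)$, with $t>0$ so small that $d:=d_K(m)\le t\|a-b\|<r$. Let $z$ be the unique point of $K$ nearest to $m$. By (2.3), $\|m-S_iz\|\le\|m-z\|$, so $S_iz=z$ for all $i$. Thus $z\in F$ and $d_F(m)=d$.

Test the normal $m-z\in N^\pi(K;z)$ against $a$ and $b$, and use (2.2):
$$d^2\le\frac d{2r}\big(d^2+t(1-t)\|a-b\|^2\big).$$
Hence $d(2r-d)\le t\|a-b\|^2$. Since $d\to0$ as $t\downarrow0$, Lemma 2.3 applies to $F$. □

**Theorem 3.2.** *Suppose that $\dim X\ge3$ and that $X$ is not Hilbert. Then there are $r>0$, a compact set $K$ that is V-u.p.r. with constant $r$, and a Lipschitz relatively nonexpansive retraction $S:K\to K$ such that $F_K(S)$ is not V-u.p.r. with constant $r$.*

*Proof.* By Proposition 2.2(3), there are unit vectors $y,z$ with
$$\langle Jz,y\rangle=0,\qquad\langle Jy,z\rangle=-2\varepsilon<0.$$
Choose a unit vector $w\in\ker Jz$ independent of $y$. Put $f=Jy+\varepsilon Jz$ and $G(x)=\langle f,x\rangle-\|x\|$. For small $\eta>0$, define
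$$P_\eta=\{x_1y+x_2z+x_3w:\ |x_1-1|\le2\eta,\ |x_2|\le\eta x_1,\ |x_3|\le\eta x_1\},$$
$$K=\{x\in P_\eta:G(x)\le0\},\qquad Sx=x/\max(1,\|x\|).$$

*Step 1. The mapping.* On $P_\eta$ we have $\|x\|\le(1+2\eta)x_1$. If $\|x\|>1$, the first coordinate of $\hat x$ therefore lies in $[1-2\eta,x_1]$. The other constraints are homogeneous, so $S$ is a Lipschitz retraction of $K$ onto $F=K\cap\mathbb B$. For $a\in\mathbb B$ and $\|x\|\ge1$,
$$\phi(a,x)-\phi(a,\hat x)=(\|x\|-1)\big(\|x\|+1-2\langle J\hat x,a\rangle\big)\ge0.$$
Since $K$ is compact and $S$ is continuous, $S$ is relatively nonexpansive.

*Step 2. The constant of $K$.* Let $u,v\in K$ and $u_t=u+t(v-u)\in P_\eta$. From $\|u_t\|\ge\langle J\hat u,u_t\rangle$ and (2.1),
$$G(u_t)\le t\big(\|v\|-\langle J\hat u,v\rangle\big)\le\frac{t\,\phi(v,u)}{2\|u\|}.$$
Every point of $P_\eta$ with $x_2\le0$ belongs to $K$, because $G(x)\le\varepsilon x_2$. If $u_t\notin K$, moving from $u_t$ in the direction $-z$ therefore reaches $K$ without leaving $P_\eta$. Along the way, $G$ decreases at a rate of at least
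$$\varepsilon_\eta:=\min_{x\in P_\eta}\langle f-J\hat x,z\rangle,$$
and $\varepsilon_\eta\to\varepsilon$ as $\eta\downarrow0$. By Lemma 2.3, $K$ has constant $r_\eta=\varepsilon_\eta\min_{P_\eta}\|x\|$, which tends to $\varepsilon$.

*Step 3. The constant of $F$.* Put $u^*=\varepsilon Jz+\lambda f=(1+\lambda)f-Jy$. The derivative of $\|u^*\|$ at $\lambda=0$ is $\langle f,z\rangle=-\varepsilon$. Fix $\lambda>0$, independent of $\eta$, with $\|u^*\|<\varepsilon$.

We have $y\in F$, and $\langle f,x\rangle\le\|x\|\le1$ on $F$. Thus, for $x\in F$,
$$\langle u^*,x-y\rangle=(1+\lambda)(\langle f,x\rangle-1)+1-\langle Jy,x\rangle\le\|x\|-\langle Jy,x\rangle\le\tfrac12\phi(x,y).$$
So $u^*\in N^\pi(F;y)$. Equality holds throughout when $\langle f,x\rangle=\|x\|=1$. The functionals $f$ and $Jy$ are independent on $\operatorname{span}\{y,z,w\}$. By the implicit function theorem, these two equations define a curve through $y$ in that span, and the curve contains points $x\ne y$ of $F$.

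Hence every constant of $F$ is at most $\|u^*\|$. It remains to choose $\eta$ with $r_\eta>\|u^*\|$. □

## 4. Tangential regularity of fixed-point sets

In this section we use the following assumption on $S:K\to K$.

**(O)** For every $x\in K$, the sequence $(S^nx)$ has a weak cluster point in $F_K(S)$.

Every retraction satisfies (O). So does every relatively nonexpansive self-mapping of a weakly compact set for which $\|S^{n+1}x-S^nx\|\to0$ for all $x$.

**Theorem 4.1.** *Let $X$ be $s$-uniformly smooth and $q$-uniformly convex, with $\gamma:=s^2/q>1$. Let $K$ be bounded and V-u.p.r., and let $S:K\to K$ be quasi-$\phi$-nonexpansive and satisfy (O). Put $F=F_K(S)$. Then there is $C>0$ such that*
$$d_F((1-t)a+tb)\le C\,t\,\|a-b\|^\gamma\quad\text{for all }a,b\in F,\ t\in[0,1],\tag{4.1}$$
*and $F$ is tangentially regular. If $s=q=2$, then $F$ is V-u.p.r. with some constant.*

*Proof.* Let $r$ be a constant of $K$. Take $c$ from Proposition 2.2(1), for a ball containing a neighborhood of $K$. Fix $a,b\in F$ and put $\delta=\|a-b\|$.

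*Step 1.* We first show that
$$d_F(m)\le C_0\delta^\gamma\quad\text{for all }m\in[a,b].\tag{4.2}$$
Since $d_F(m)\le\delta$, we may assume that $\delta$ is smaller than a fixed positive number. The quantity $\nu$ in (2.2) satisfies $\nu\le c\delta^s$.

Choose $m_n\to m$ and $w_n\in\pi_K(Jm_n)$. Put
$$\eta_n=\|Jm_n-Jw_n\|,\qquad\rho_n=\phi(m,w_n)=\phi(m_n,w_n)+o(1).$$
We have
$$\eta_n^{s/(s-1)}\le c\,\phi(w_n,m_n)\le c\,\phi(a,m_n)\le c^2\delta^s+o(1).$$
Since $\delta$ is small, $\eta_n\le r/2$ for large $n$.

Test the normal $Jm_n-Jw_n$ against $a$ and $b$. Using (2.2) and the identity $\phi(x,y)+\phi(y,x)=2\langle Jx-Jy,x-y\rangle$, we get
$$\rho_n\le2\langle Jm_n-Jw_n,m-w_n\rangle+o(1)\le\frac{\eta_n}{r}(\rho_n+\nu)+o(1).$$
Thus $\rho_n\le2\eta_n\nu/r+o(1)$. Also $\eta_n\le(c\rho_n+o(1))^{1-1/s}$. It follows that
$$\limsup_n\rho_n\le c^{s-1}(2\nu/r)^s\le C\delta^{s^2}.$$

By (2.3), $\|m-S^kw_n\|^q\le c\,\phi(m,S^kw_n)\le c\rho_n$ for all $k$. Closed balls are weakly closed, so (O) gives $d_F(m)^q\le c\rho_n$. This proves (4.2).

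*Step 2.* Put $C_1=2^{\gamma+2}C_0/(1-2^{1-\gamma})$. If $C_1\delta^{\gamma-1}>1$, then (4.1) follows from the trivial bound $t\delta$. Otherwise, let $b_0=b$ and use (4.2) to choose $b_{k+1}\in F$ with
$$\|b_{k+1}-\tfrac12(a+b_k)\|\le2C_0\|b_k-a\|^\gamma.$$
The vectors $v_k=2^k(b_k-a)$ satisfy $\|v_{k+1}-v_k\|\le4C_02^{-k(\gamma-1)}\|v_k\|^\gamma$. By induction,
$$\|v_k-v_0\|\le C_1\delta^\gamma,\qquad\|v_k\|\le2\delta.$$
For $2^{-k-1}<t\le2^{-k}$, the point $a+tv_k$ lies in $[a,b_k]$, and $\|b_k-a\|\le4t\delta$. Applying (4.2) to this segment gives
$$d_F(a+tv_0)\le C_0(4t\delta)^\gamma+C_1t\delta^\gamma,$$
which proves (4.1).

*Step 3.* Let $v$ be contingent to $F$ at $u$, and let $\varepsilon>0$. Choose $b\in F$ and $0<\lambda<\varepsilon$ with $\|v-(b-u)/\lambda\|<\varepsilon$. If $u_n\to u$ in $F$ and $t_n\downarrow0$, then (4.1) on the segments $[u_n,b]$ gives
$$\limsup_n\frac{d_F(u_n+t_nv)}{t_n}\le\varepsilon+C\varepsilon^{\gamma-1}(\|v\|+\varepsilon)^\gamma.$$
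Letting $\varepsilon\downarrow0$ proves tangential regularity. If $s=q=2$, combine (4.1), the inequality $\|a-b\|^2\le c\,\phi(b,a)$ and Lemma 2.3. □

For $L^p$, the exponent is
$$\gamma_p=p^2/2\quad(p\le2),\qquad\gamma_p=4/p\quad(p\ge2).$$
It exceeds $1$ exactly when $\sqrt2<p<4$. The next theorem shows that nothing here can be improved.

**Theorem 4.2.** *Let $p\neq2$ and let $X$ be an $L^p$ space of dimension at least four. There are a compact V-u.p.r. set $K\subset X$ and a relatively nonexpansive retraction of $K$ onto a set $F$ with the following properties.*

1. *There is $c>0$ such that, for all $0<\tau\le1/2$, some $a_+,a_-\in F$ satisfy $\|a_+-a_-\|=2\tau$ and*
$$d_F\big(\tfrac12(a_++a_-)\big)\ge c\,\tau^{\max(\gamma_p,1)}.$$
2. *If $p\le\sqrt2$ or $p\ge4$, then $F$ is not tangentially regular.*
3. *$F$ is not V-u.p.r. with any constant.*

*Proof.* We work in an isometric copy of $\ell_p^4$, with points $x=(\xi,u)$, where $u=(u_0,u_1,u_2)$. Put
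$$s=\min(p,2),\qquad\kappa=\max(p,2)/s>1,\qquad\gamma=s/\kappa=\gamma_p,\qquad M=2^{p+3}.$$
Let $(\alpha,\beta)=(1,0)$ if $p>2$, and $(\alpha,\beta)=(0,1)$ if $p<2$. For $u_0>0$ define
$$w=\frac{u_1}{u_0}-\alpha,\quad z=\frac{u_2}{u_0}-\beta,\quad G(u)=M|z|^\kappa+w,\quad H(u)=M|z|^\kappa-w,$$
and let $g(\xi)=|\xi-\alpha|^s$. Set
$$K=\{(\xi,u):|\xi-\alpha|\le\tfrac12,\ \|u\|=1,\ u_0>0,\ H(u)\le\tfrac12,\ G(u)\le g(\xi)\},$$
$$F=\{(\xi,u)\in K:H(u)\le0\}.$$
On $K$ we have $|w|,|z|\le1/2$, $u_0\ge1/3$ and $1\le\|x\|\le3$. In particular, $K$ is compact.

*Step 1. $K$ is V-u.p.r.* Let $x=(\xi,u)$ and $x'=(\xi',u')$ belong to $K$. Put $\Delta=D(x',x)$ and $(\xi^t,u^t)=x+t(x'-x)$. The functions $\tilde G=u_0G$ and $\tilde H=u_0H$ are convex and positively homogeneous on $\{u_0>0\}$. Writing $\dot g$ for the derivative of $g$, we obtain
$$\begin{aligned}\tilde G(u^t)-u^t_0g(\xi^t)&\le(1-t)u_0g(\xi)+tu_0'g(\xi')-u_0^tg(\xi^t)\\&=t\Big[u_0'\big(g(\xi')-g(\xi)-\dot g(\xi)(\xi'-\xi)\big)+(u_0'-u_0)\dot g(\xi)(\xi'-\xi)\Big]+o(t).\end{aligned}$$
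The square bracket is at most $C\Delta$. Indeed, $|\cdot|^p$ is strongly convex on $[1/3,1]$ and on $[\alpha-1/2,\alpha+1/2]$, and $g$ is either quadratic or equal to $|\cdot|^p$.

Let $\eta_t$ be four times the positive part of the left side. Put $u^\circ=(1,\alpha-1/4,\beta)$ and $\tilde u=u^t+\eta_tu^\circ$. Since $\tilde G(u^\circ)=-1/4$ and $\tilde H(u^\circ)=1/4$, subadditivity gives $G(\tilde u)\le g(\xi^t)$ and $H(\tilde u)\le1/2$. Thus $(\xi^t,\tilde u/\|\tilde u\|)\in K$.

By Lemma 2.4(2), $1-t\Delta\le\|u^t\|\le1$. Therefore
$$d_K(\xi^t,u^t)\le2\eta_t\|u^\circ\|+t\Delta\le Ct\Delta+o(t).$$
Lemmas 2.4(1) and 2.3 complete this step.

*Step 2. A descent property.* We claim that for each $x=(\xi,u)\in K\setminus F$ there is $\tilde x\in K$ at which $H$ is strictly smaller, with $\phi(a,\tilde x)\le\phi(a,x)$ for all $a\in F$.

Put $h=M\kappa|z|^{\kappa-1}\operatorname{sgn}z$, and
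$$n=u_0\nabla H(u)=(\alpha+w-h(\beta+z),-1,h),\qquad n'=u_0\nabla G(u)=(-\alpha-w-h(\beta+z),1,h).$$
Then $\langle n,u\rangle=0$. For $(\xi',u')\in F$, convexity of $|\cdot|^\kappa$ gives
$$\langle n,u'\rangle\le u_0'\big(H(u')-H(u)\big)\le-H(u)/3<0.$$
Define a unit vector $u^\varepsilon\in\ell_p^3$ by $Ju^\varepsilon=(Ju-\varepsilon n)/\|Ju-\varepsilon n\|$. The denominator is $1+o(\varepsilon)$. Hence, for small $\varepsilon>0$, we have $\langle Ju^\varepsilon-Ju,u'\rangle\ge0$ for all $(\xi',u')\in F$. The point $\tilde x=(\xi,u^\varepsilon)$ has the same norm as $x$, so $\phi(a,\tilde x)\le\phi(a,x)$ for $a\in F$.

The vector $u^\varepsilon$ is a positive multiple of $\big(j^{-1}(j(u_i)-\varepsilon n_i)\big)_i$. Consequently, at $\varepsilon=0$,
$$\frac{dH}{d\varepsilon}=-\frac{\sum_i|u_i|^{2-p}n_i^2}{(p-1)u_0},\qquad\frac{dG}{d\varepsilon}=-\frac{\sum_i|u_i|^{2-p}n_in_i'}{(p-1)u_0}.$$
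If $p>2$ and $u_2=0$, then $n_2=0$, this coordinate does not move, and its term is omitted.

The first derivative is negative. If $z\ne0$, the term $i=2$ is nonzero. If $z=0$, then $w<0$ and the term $i=1$ is nonzero.

It remains to check the constraint on $G$ when it is active. In that case $G\ge0$ and $H>0$, so $z\ne0$ and $|w|\le M|z|^\kappa$. We compute
$$u_0^{p-2}\sum_i|u_i|^{2-p}n_in'_i=h^2\big[(\beta+z)^2+|\beta+z|^{2-p}\big]-\big[(\alpha+w)^2+|\alpha+w|^{2-p}\big].$$

- If $p>2$, the first term is at least $M^2$, and the subtracted term is at most $9/4+2^{p-2}$.
- If $p<2$, the first term is at least $M^2|z|^{2\kappa-2}/4$. The subtracted term is at most $2|w|^{2-p}\le2M^{2-p}|z|^{2\kappa-2}$.

In both cases the difference is positive. Thus $dG/d\varepsilon<0$, and $\tilde x\in K$ for small $\varepsilon>0$. The claim follows.

*Step 3. The retraction.* For $x\in K\setminus F$, let $Sx$ minimize $H$ on the nonempty compact set
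$$\{y\in K:\phi(a,y)\le\phi(a,x)\text{ for all }a\in F\}.$$
By Step 2, $Sx\in F$. Put $Sx=x$ on $F$. Then $S$ is a quasi-$\phi$-nonexpansive retraction onto the compact set $F$, so it is relatively nonexpansive.

*Step 4. The shape of $F$.* On $F$ we have $2M|z|^\kappa=G+H\le g(\xi)$, that is,
$$|z|\le c_0|\xi-\alpha|^\gamma,\qquad c_0=(2M)^{-1/\kappa}.\tag{4.3}$$
For $0\le\tau\le1/2$, let $u(\tau)$ be the unit vector with $u_0>0$, $w=\tau^s/2$ and $z=c_0\tau^\gamma$. Then $a_\pm=(\alpha\pm\tau,u(\tau))\in F$.

By (4.3), every point of $F$ satisfies $|\xi-\alpha|\ge\tau/2$ or $|z|\le2^{-\gamma}c_0\tau^\gamma$. Since $z$ is Lipschitz on $\{\|u\|=1,\ u_0\ge1/3\}$, the midpoint $(\alpha,u(\tau))$ is at distance at least $c\min(\tau,\tau^\gamma)$ from $F$. This proves (1).

The points $(\xi,u(0))$ with $|\xi-\alpha|\le1/2$ lie in $F$. So $v=(-1,0)$ is contingent to $F$ at $(\alpha,u(0))$, and $a_+$ tends to this point as $\tau\downarrow0$. If $\gamma\le1$, then (1) gives $d_F(a_++\tau v)\ge c\tau$. This proves (2).

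Finally, fix $\tau>0$ and let $u^*$ be the gradient at $a_+$ of $z-c_0(\xi-\alpha)^\gamma$, extended to $X$ with the same norm. This function is $C^2$ near $a_+$, vanishes at $a_+$, and is nonpositive at nearby points of $F$. All coordinates of $a_+$ are nonzero, so $\|x-a_+\|^2\le C_\tau D(x,a_+)$ near $a_+$. By Lemma 2.4(1), $u^*\in N^\pi(F;a_+)$. With $C$ independent of $\tau$,
$$\langle u^*,a_--a_+\rangle=2c_0\gamma\tau^\gamma,\qquad\|u^*\|\le C(1+\tau^{\gamma-1}),\qquad\phi(a_-,a_+)\le C\tau^s.$$
If $F$ were V-u.p.r., we would obtain $1\le C'(\tau^{s-\gamma}+\tau^{s-1})$ for all small $\tau$. This is impossible, since $s>\max(\gamma,1)$. □

**Remark 4.3.** *The retraction in Theorem 4.2 is not claimed to be continuous, just as continuity is not assumed in Theorem 4.1. The mappings in Theorems 3.2 and 5.1 are continuous.*

## 5. Arbitrary fixed-point sets in $L^p$

We now drop assumption (O).

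**Theorem 5.1.** *Let $p\ne2$ and $r>0$, and let $A\subset L^p(0,1)$ be nonempty, closed and bounded. There are a bounded set $K\subset L^p(0,1)$, V-u.p.r. with constant $r$, and a continuous relatively nonexpansive mapping $S:K\to K$ such that $F_K(S)$ is isometric to $A$.*

In particular, every nonempty compact metric space, for example the Cantor set, is homeomorphic to such a fixed-point set.

The construction uses the classical relaxation of a nonconvex integrand by rapidly oscillating two-valued functions. Put
$$\psi(\xi)=(p-1)|\xi|^p-p\,j(\xi)+1 .$$
For $\xi\neq0$,
$$\psi'(\xi)=p(p-1)|\xi|^{p-2}(\xi-1),\qquad\psi''(\xi)=p(p-1)|\xi|^{p-4}\xi\big[(p-1)\xi-(p-2)\big].$$
Thus $\psi\ge\psi(1)=0$. For $p\ne2$, the function $\psi$ is strictly concave between $0$ and $(p-2)/(p-1)$, and convex on each of the two remaining half-lines.

Let $\psi^{**}$ be the convex envelope of $\psi$. Since $\psi$ is superlinear, each component of $\{\psi^{**}<\psi\}$ is a bounded interval on which $\psi^{**}$ is the chord of $\psi$. This set contains the open interval of strict concavity, and each component must meet that interval. Hence it is a single interval $(\alpha,\beta)$. We have $\beta\le1$, because $\psi^{**}(1)=\psi(1)$.

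For $c\in\mathbb R$ and $\tau\ge1$, define $W_{c,\tau}\in L^p(0,1)$ as follows.

- If $c\notin(\alpha,\beta)$, let $W_{c,\tau}=\min(c,1)$.
- If $c\in(\alpha,\beta)$, divide $(0,1)$ into consecutive intervals of length $1/\tau$, the last one possibly shorter. Let $W_{c,\tau}=\alpha$ on the initial fraction $(\beta-c)/(\beta-\alpha)$ of each interval, and $W_{c,\tau}=\beta$ elsewhere.

**Lemma 5.2.**

1. *$\int W_{c,\tau}=\min(c,1)$, and $\int\psi(W_{c,\tau})\le\int\psi(h)$ for every $h\in L^p(0,1)$ with $\int h\le c$.*
2. *$N(c):=\|W_{c,\tau}\|^p$ is independent of $\tau$ and locally Lipschitz, and $N(1)=1$.*
3. *$W_{c,\tau}$ is jointly norm continuous in $(c,\tau)$, and $\|W_{c,\tau}-W_{c',\tau}\|$ is independent of $\tau$.*
4. *$W_{c,\tau}\rightharpoonup\min(c,1)$ as $\tau\to\infty$. The norm $\|W_{c,\tau}-\min(c,1)\|$ is independent of $\tau$, continuous in $c$, and positive for $c\in(\alpha,\beta)$.*

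*Proof.* We have
$$\int\psi(W_{c,\tau})=\psi^{**}(\min(c,1))=\min_{(-\infty,c]}\psi^{**},$$
so (1) follows from Jensen's inequality. For fixed $\tau$, the sets on which the value $\alpha$ is taken are nested and have measure $(\beta-c)/(\beta-\alpha)$. They vary continuously in measure with $(c,\tau)$ and become equidistributed as $\tau\to\infty$. This gives (2)–(4). □

*Proof of Theorem 5.1.* Identify the space isometrically with $Y\oplus_pZ$, where $Y$ and $Z$ are copies of $L^p(0,1)$. Write $x=y+z$, and let $e\in Z$ be the constant function $1$. By rescaling, it suffices to treat $A\subset\mathbb B_Y$ and to obtain a constant of prox-regularity depending only on $p$. The fixed-point set will be $A+e$.

*Step 1. The set $K$.* Put $\bar c=(\alpha+\beta)/2<1$ and $Y_k=\{y\in\mathbb B_Y:d_A(y)\ge1/k\}$ for $k\ge1$. By Lemma 2.4(3), there is $L_k>0$ such that
$$c_k(y):=\min\Big\{1,\ \bar c+L_k\inf_{y'\in Y_k}D(y,y')\Big\}$$
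equals $1$ on $A$. Here $\inf\emptyset=+\infty$. The function $c_k$ takes values in $[\bar c,1]$, equals $\bar c$ on $Y_k$, and is Lipschitz on $\mathbb B_Y$. Moreover, $c_k-L_k\|\cdot\|^p$ is concave, being an infimum of concave functions.

Choose disjoint intervals $\Omega_k\subset(0,1)$ with lengths $\omega_k>0$ such that
$$\sum_{k\ge1}\omega_k(1+|\bar c|+L_k)^p\le\varepsilon.$$
The number $\varepsilon\le1/4$ depends only on $p$ and is fixed in Step 3. Let $\Omega_0$ be the remainder of $(0,1)$, and let $E_kz$ be the mean of $z$ on $\Omega_k$. Define
$$K=\Big\{y+z:\ \|y\|\le1,\ \|z\|=1,\ \int_{\Omega_0}z\ge\tfrac12,\ E_kz\le c_k(y)\text{ for all }k\ge1\Big\}.$$
This set is closed, and $1\le\|x\|\le2$ on it. Since $A$ is closed,
$$y+e\in K\iff y\in A.\tag{5.1}$$

*Step 2. $K$ is V-u.p.r.* Let $z^\circ$ equal $3/4$ on $\Omega_0$ and $\bar c-L_k$ on $\Omega_k$. Then $\|z^\circ\|\le1$ and $\int_{\Omega_0}z^\circ\ge1/2$.

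Take $x,x'\in K$. Put $\Delta=D(x',x)$ and $y_t+z_t=x+t(x'-x)$. Concavity of $c_k-L_k\|\cdot\|^p$ and Lemma 2.4(2) give
$$E_kz_t\le c_k(y_t)+L_kt\Delta,\qquad1-t\Delta\le\|z_t\|\le1.$$
For small $t$, let $\tilde z=(1-t\Delta)z_t+t\Delta z^\circ$. Then
$$E_k\tilde z\le c_k(y_t),\quad\int_{\Omega_0}\tilde z\ge\tfrac12,\quad\|\tilde z-z_t\|\le2t\Delta,\quad1-3t\Delta\le\|\tilde z\|\le1.$$
Multiply $\tilde z$ on $\Omega_0$ by the number $\lambda\ge1$ that makes its norm equal to $1$. Since $\int_{\Omega_0}|\tilde z|^p\ge2^{-p}$,
$$p(\lambda-1)\le\lambda^p-1\le2^p(1-\|\tilde z\|^p)\le3p\,2^pt\Delta.$$
The resulting function, added to $y_t$, belongs to $K$. Thus $d_K(y_t+z_t)\le(2+3\cdot2^p)t\Delta$. By Lemmas 2.4(1) and 2.3, $K$ has a constant depending only on $p$.

*Step 3. Optimal points in each fiber.* For $\mathbf c=(c_k)$ in the compact product $Q=[\bar c,1]^{\mathbb N}$, consider the equation
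$$\mu^p+\sum_{k\ge1}\omega_k\mu^p\big(N(c_k/\mu)-1\big)=1,\qquad\mu\in[\tfrac12,2].\tag{5.2}$$
As a function of $\mu$, the sum has supremum norm and Lipschitz constant at most $C_p\varepsilon$. For small $\varepsilon$, the left side is therefore strictly increasing, and (5.2) has a unique solution $\mu(\mathbf c)=1+O(\varepsilon)$. This solution is continuous on $Q$, and $\mu(\mathbf 1)=1$. Fix $\varepsilon$ so small that, in addition, $\mu\ge3/4$ and $\bar c/\mu$ lies in the middle half of $(\alpha,\beta)$.

Let $\zeta(\mathbf c,\tau)\in Z$ equal $\mu$ on $\Omega_0$. On $\Omega_k$, let it equal $\mu W_{c_k/\mu,\tau}$, transferred to $\Omega_k$ by the increasing affine bijection. These functions are uniformly bounded. By Lemma 5.2 and dominated convergence, $\zeta$ is jointly continuous, and its continuity in $\mathbf c$ is uniform in $\tau$. In particular,
$$\sup_\tau\|\zeta(\mathbf c,\tau)-e\|\to0\quad\text{as }\mathbf c\to\mathbf 1.\tag{5.3}$$

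Put $\zeta_{y,\tau}=\zeta((c_k(y))_k,\tau)$. Equation (5.2) says that $\|\zeta_{y,\tau}\|=1$, and it follows that $y+\zeta_{y,\tau}\in K$.

Let $x=y+z\in K$. Apply Lemma 5.2(1) on each $\Omega_k$, and use $\psi(1)=0$ on $\Omega_0$. This gives
$$\int\psi(\zeta_{y,\tau}/\mu)\le\int\psi(z/\mu).$$
Both $\zeta_{y,\tau}$ and $z$ have norm $1$, so $\int j(\zeta_{y,\tau})\ge\int j(z)$. Consequently, for all $a\in A$,
$$\phi(a+e,x)-\phi(a+e,y+\zeta_{y,\tau})=2\|x\|^{2-p}\int\big(j(\zeta_{y,\tau})-j(z)\big)\ge0.\tag{5.4}$$

*Step 4. The mapping $S$.* As $\tau\to\infty$, the functions $\zeta_{y,\tau}$ converge weakly to some $\bar\zeta_y$. The number $\rho(y)=\|\zeta_{y,\tau}-\bar\zeta_y\|$ is independent of $\tau$ and continuous in $y$. It vanishes on $A$. By Lemma 5.2(4) and the choice of $\varepsilon$, it is bounded away from zero on each $Y_k$.

Weak lower semicontinuity of the norm and the triangle inequality give
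$$\liminf_{\tau\to\infty}\|z-\zeta_{y,\tau}\|\ge\max\{\|z-\bar\zeta_y\|,\ \rho(y)-\|z-\bar\zeta_y\|\}\ge\rho(y)/2.$$
Let $U=\{y+z\in K:y\notin A\}$, which is open in $K$. The continuity in $y$ is uniform in $\tau$. Hence each point of $U$ has a neighborhood in $U$ and a threshold $T\ge1$ such that
$$\|z-\zeta_{y,\tau}\|\ge\rho(y)/3\tag{5.5}$$
on that neighborhood for all $\tau\ge T$.

Average these thresholds with a locally finite partition of unity subordinate to the neighborhoods. This yields a continuous function $\tau:U\to[1,\infty)$. At each point, $\tau(x)$ is at least one of the thresholds valid there, so (5.5) holds with $\tau=\tau(x)$. Define
$$Sx=y+\zeta_{y,\tau(x)}\quad(x\in U),\qquad Sx=y+e\quad(x\in K\setminus U).$$
The mapping $S$ is continuous on $U$, and by (5.3) it is continuous at the remaining points. By (5.5), $F_K(S)=A+e$. Since $\zeta_{y,\tau}=e$ for $y\in A$, inequality (5.4) shows that $S$ is quasi-$\phi$-nonexpansive.

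Finally, let $x_n=y_n+z_n\in K$ satisfy $\|x_n-Sx_n\|\to0$. By (5.5), $\rho(y_n)\to0$. Each $Y_k$ then contains $y_n$ for only finitely many $n$, so $d_A(y_n)\to0$. Thus $c_k(y_n)\to1$ for every $k$, and (5.3) gives $z_n\to e$. Any weak limit of $(x_n)$ in $K$ therefore has the form $y+e$, and it is a fixed point by (5.1). Hence $S$ is relatively nonexpansive. □

## 6. Nonconvex equilibrium problems

Let $f:K\times K\to\mathbb R$, $\theta\ge0$ and $t>0$. The solution set and the resolvent considered in [4] are
$$EP(f,\theta)=\{z\in K:f(z,y)+\theta\phi(y,z)\ge0\text{ for all }y\in K\},$$
$$T_{t,\theta}(x)=\Big\{z\in K:f(z,y)+\theta\phi(y,z)+\tfrac1t\langle Jz-Jx,y-z\rangle\ge0\text{ for all }y\in K\Big\}.$$
We assume the monotonicity condition
$$f(x,y)+f(y,x)\le-\theta\,[\phi(x,y)+\phi(y,x)]\quad\text{for all }x,y\in K.\tag{6.1}$$
It follows from hypothesis (H3) of [4] when the ratio $\sigma$ there is at least $\theta$.

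**Corollary 6.1.** *Let $K$ be V-u.p.r. with constant $r$. Assume (6.1), that $EP(f,\theta)\ne\emptyset$, and that $T_{t,\theta}(x)\neq\emptyset$ for every $x\in K$.*

1. *If $X$ is Hilbert and $S:K\to K$ is relatively nonexpansive, then $F_K(S)\cap EP(f,\theta)$ is empty or V-u.p.r. with constant $r$.*
2. *Suppose that $X$ is as in Theorem 4.1, for example $X=L^p$ with $\sqrt2<p<4$. If $K$ is compact and each $f(\cdot,y)$ is upper semicontinuous, then $EP(f,\theta)$ satisfies (4.1) and is tangentially regular.*

*Proof.* Choose $Tx\in T_{t,\theta}(x)$ for each $x\in K$, and let $a\in EP(f,\theta)$. Add the inequality defining $Tx$, tested at $a$, to the one defining $a$, tested at $Tx$. By (6.1), $\langle JTx-Jx,a-Tx\rangle\ge0$. Equivalently,
$$\phi(a,Tx)+\phi(Tx,x)\le\phi(a,x).\tag{6.2}$$
Taking $x=a$ gives $Ta=a$. Conversely, every fixed point of $T$ is a solution. Thus $T$ is quasi-$\phi$-nonexpansive with $F_K(T)=EP(f,\theta)$. Part (1) follows from Theorem 3.1 applied to $\{S,T\}$.

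For (2), put $x_n=T^nx$. By (6.2), $\sum_n\phi(x_{n+1},x_n)<\infty$, so $Jx_{n+1}-Jx_n\to0$. Pass to the limit along a convergent subsequence in the inequality defining $x_{n+1}$. Upper semicontinuity shows that the limit lies in $EP(f,\theta)$. Hence $T$ satisfies (O), and Theorem 4.1 applies. □

Part (1) shows that, in Hilbert spaces and under (6.1), the set onto which the scheme of [4, Theorem 4.1] projects has the same constant as $K$. No tangential condition is needed, and the resolvent need only be defined on $K$.

## References

1. S. Adly, F. Nacry, L. Thibault, Preservation of prox-regularity of sets with applications to constrained optimization, *SIAM J. Optim.*, **26** (2016), 448–473.
2. Y. Alber, I. Ryazantseva, *Nonlinear ill-posed problems of monotone type*, Dordrecht: Springer, 2006.
3. H. H. Bauschke, X. Wang, J. Ye, X. Yuan, Bregman distances and Chebyshev sets, *J. Approx. Theory*, **159** (2009), 3–25.
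4. M. Bounkhel, Contributions to the convergence analysis of nonconvex equilibrium problems, *AIMS Math.*, **10** (2025), 21468–21491.
5. M. Bounkhel, M. Bachar, Generalised-prox-regularity in reflexive smooth Banach spaces with smooth dual norm, *J. Math. Anal. Appl.*, **475** (2019), 699–729.
6. K. Goebel, R. Schöneberg, Moons, bridges, birds … and nonexpansive mappings in Hilbert space, *Bull. Austral. Math. Soc.*, **17** (1977), 463–466.
7. R. C. James, Inner products in normed linear spaces, *Bull. Amer. Math. Soc.*, **53** (1947), 559–564.
8. S. Matsushita, W. Takahashi, A strong convergence theorem for relatively nonexpansive mappings in a Banach space, *J. Approx. Theory*, **134** (2005), 257–266.
9. R. A. Poliquin, R. T. Rockafellar, L. Thibault, Local differentiability of distance functions, *Trans. Amer. Math. Soc.*, **352** (2000), 5231–5249.
10. M. Rmoutil, L. Zajíček, Some remarks on prox-regular sets in Hilbert spaces, arXiv:2612.16616, 2026.
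11. H. Robbins, Some complements to Brouwer's fixed point theorem, *Israel J. Math.*, **5** (1967), 225–226.
12. C. Stegall, Optimization of functions on certain subsets of Banach spaces, *Math. Ann.*, **236** (1978), 171–176.
13. W. Takahashi, K. Zembayashi, Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces, *Nonlinear Anal.*, **70** (2009), 45–57.
14. J.-P. Vial, Strong and weak convexity of sets and functions, *Math. Oper. Res.*, **8** (1983), 231–259.
15. H. K. Xu, Inequalities in Banach spaces with applications, *Nonlinear Anal.*, **16** (1991), 1127–1138.
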